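\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Red}{\mathit{Red}}
\newcommand{\Bx}{\mathit{Box}}
\newcommand{\Nec}{\mathit{Nec}}
\newcommand{\Leaf}{\mathit{Leaf}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\Stop}{\mathit{Stop}}
\newcommand{\Alarm}{\mathit{Alarm}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Cur}{\mathit{Cur}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Done}{\mathit{Done}}
\newcommand{\Id}{\mathrm{Id}}

\title{Hall's Definition of Actual Causation in CP-logic\\ Beyond Simple Stories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hall defines actual causation by quantifying over all reductions of the actual story. Beckers and Vennekens replace this quantifier by a single counterfactual probability in CP-logic, computed after fixing the necessary laws. Their equivalence theorem is confined to stories that are simple, and it fails without this restriction. We show that the restriction can be lifted entirely by changing how the theory is written. Every CP-theory can be rewritten in polynomial time into a theory with the same counterfactual probabilities over the original vocabulary, in which their unmodified test gives Hall's verdict for every story and every pair of original events. Under standard complexity assumptions, no efficient instantiation of their framework achieves this on the original theory, and no efficient rewriting achieves it with stratified theories. We also repair a missing hypothesis in the theorem for simple stories, and show that without negation Hall's definition amounts to probability raising in a single theory.
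\end{abstract}

\section{Introduction}

When one event causes another, the effect need not depend on the cause, because some other process may have been ready to bring it about. How should we uncover the dependence that such a process hides? This question has accompanied the counterfactual analysis of causation since \citet{lewis}. The answer of \citet{hall} is to inspect the \emph{reductions} of the actual story, which are the lawful variants of it in which nothing new happens. If the effect depends on the candidate cause in one of them, we have a cause.

\citet{bv14,bv16} developed a framework in CP-logic in which a definition of actual causation consists of fixing some laws, discarding others, and evaluating one counterfactual probability. Hall's account enters this framework through Theorem~2 of their 2014 paper. One fixes the \emph{necessary} laws, which behave alike in all reductions containing both events, and asks whether the effect could then fail without the cause. We call this the \emph{necessity test}. The theorem says that every cause in Hall's sense passes the test, and that the converse holds if the story is \emph{simple}. The resulting definition is also the basis of their work on normality \citep{bv15}. They remark that a further criterion, which they do not state, could accommodate other stories. We know of no later result that makes the test itself exact for such stories.

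Our main result does so for all stories at once. We rewrite a theory $T$, in polynomial time, into a theory $T^*$ that no observation, intervention or counterfactual about the original atoms can tell apart from $T$. Hall's verdicts are the same in both theories, and in $T^*$ the necessity test returns them without any hypothesis on the story. The rewriting does not depend on the story, the cause or the effect, and $T$ may contain negation, cycles and heads of any size. We also give three reasons why the result has to take this form.

The closest precedent for this use of auxiliary atoms is due to \citet{halpern}, who adds variables to a structural model so that the original Halpern--Pearl definition can do the work of the updated one. \citet{kiesel} also rewrite probabilistic logic programs, using twin networks to turn a counterfactual query into a conditional one. Complexity results for actual causation have mostly concerned the Halpern--Pearl definitions \citep{el,achi,caltais}.

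Section~\ref{sec:cp} recalls CP-logic. Section~\ref{sec:hall} states the results, and Section~\ref{sec:comp} compares them on an example. All proofs are in the Appendices.

\section{CP-logic}\label{sec:cp}

We use the same fragment of CP-logic \citep{vdb} as Beckers and Vennekens. A theory $T$ over a finite set of atoms $V$ is a finite set of laws
\[
(A_1:p_1)\lor\dots\lor(A_m:p_m)\leftarrow \Body .
\]
The body is a conjunction of literals, the $A_i$ are distinct atoms, and the $p_i$ are positive rationals with sum at most $1$. The \emph{outcomes} of the law are the $A_i$, together with the empty outcome $0$ if some probability is left over. A law with one outcome is \emph{deterministic}.

All atoms start out false. Laws whose bodies hold are applied one by one, and each makes its outcome true. A \emph{story} $b$ is a complete run of this process, i.e., a branch of a probability tree, and $\Leaf_b$ is the set of atoms that are true at its end.

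\begin{example}\label{ex:lawn}
Two sprinklers ($A$ and $B$) each come on half of the time, and either is enough to wet the lawn ($E$). A church bell rings every day ($C$).
\[
(A:\tfrac12)\leftarrow.\qquad (B:\tfrac12)\leftarrow.\qquad C\leftarrow.\qquad E\leftarrow A.\qquad E\leftarrow B.
\]
In the actual story both sprinklers come on.
\end{example}

It is convenient to make all random choices in advance. A \emph{selection} $\sigma$ assigns an outcome $\sigma(r)$ to each law $r$, and $\mu$ denotes the product distribution on selections. An \emph{intervention} $I$ is a consistent set of literals. The logic program $T[\sigma,I]$ has a fact for each atom in $I$, and the rule $\sigma(r)\leftarrow\Body(r)$ for each $r$ such that $\sigma(r)$ is an atom whose negation is not in $I$.

We call $I$ \emph{admissible} if the well-founded model of $T[\sigma,I]$ is two-valued for every $\sigma$, and we then write $M(\sigma,I)$ for this model. We abbreviate $M(\sigma,\emptyset)$ to $M(\sigma)$. The empty intervention and the interventions that we evaluate are always assumed to be admissible. This is automatic if $T$ is \emph{stratified}, meaning that the atoms can be ranked so that each head atom is ranked at least as high as the positive atoms in its body, and higher than the negated ones.

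The branch that follows $\sigma$ has leaf $M(\sigma)$, and it applies exactly the laws whose bodies hold in $M(\sigma)$ \citep{vdb}. We call it the story of $\sigma$.

\subsection{Counterfactual Equivalence}

The probability $P_T(\phi\mid do(I))$ is the $\mu$-probability that $\phi$ holds in $M(\sigma,I)$. The theory $T^b$ arises from $T$ by giving each law applied in $b$ its actual outcome with certainty, so that $P_{T^b}(\phi\mid do(I))$ is a counterfactual probability. Counterfactuals relate several interventions under one selection, which suggests the following notion.

\begin{definition}
A theory $T^*$ over $V^*\supseteq V$ is \emph{equivalent} to $T$ if every intervention $I$ on $V$ that is admissible for $T$ is admissible for $T^*$, and the families $(M^*(\omega,I)\cap V)_I$ and $(M(\sigma,I))_I$ have the same joint distribution.
\end{definition}

Here and below, starred symbols refer to $T^*$, and $\omega$ ranges over its selections.

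\section{Capturing Hall's Definition Using CP-logic}\label{sec:hall}

\subsection{Reductions and Necessary Laws}

We begin with the definitions of \citet{bv14}. Let $C,E\in\Leaf_b$. A story $d$ is a \emph{$(C,E)$-reduction} of $b$ if $\{C,E\}\subseteq\Leaf_d\subseteq\Leaf_b$. A law is \emph{necessary} if it is applied, with the same outcome, in all $(C,E)$-reductions. The theory $T^{\Nec(b)}$ fixes these outcomes and leaves the other laws alone.

\begin{definition}
$C$ is a \emph{Hall cause} of $E$ if $P_{T^d}(\lnot E\mid do(\lnot C))>0$ for some $(C,E)$-reduction $d$ of $b$. The pair $(C,E)$ \emph{passes the necessity test} if $P_{T^{\Nec(b)}}(\lnot E\mid do(\lnot C))>0$.
\end{definition}

The test is one \emph{instantiation} of their framework. In general, two functions $\mathit{Int}$ and $\mathit{Irr}$ of $(T,b,C,E)$ pick out laws to be fixed as in $b$ and laws to be deleted. Then $C$ counts as a cause if $P_{T'}(\lnot E\mid do(\lnot C))>0$ in the resulting theory $T'$.

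We can express both notions through selections. For $S\subseteq M(\sigma)$ let
\[
\Red(\sigma,S)=\{\tau : S\subseteq M(\tau)\subseteq M(\sigma)\}.
\]
Call a law \emph{frozen} if all members of $\Red(\sigma,S)$ give it the same outcome, and let $\Bx(\sigma,S)$ be the set of selections that agree with $\sigma$ on the frozen laws. Take $S=\{C,E\}$ and let $b$ be the story of $\sigma$. By Lemma~\ref{lem:basic},
\begin{align}
C\text{ is a Hall cause of }E &\iff \exists\tau\in\Red(\sigma,S): E\notin M(\tau,\lnot C),\label{eq:hall}\\
(C,E)\text{ passes the test} &\iff \exists\tau\in\Bx(\sigma,S): E\notin M(\tau,\lnot C).\label{eq:test}
\end{align}
Since $\Red\subseteq\Bx$, every Hall cause passes the test. The converse fails in Example~\ref{ex:lawn}. Neither sprinkler law is necessary, so the test assigns probability $1/4$ to the bell as a cause of the wet lawn.

\subsection{Simple Stories}

We say that $b$ is \emph{tight} for $(C,E)$ if $\Red(\sigma,\{C,E\})=\Bx(\sigma,\{C,E\})$, in which case the test is exact. Beckers and Vennekens call $b$ \emph{simple} if
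\begin{itemize}
\item every law applied in $b$ has at most two outcomes, and
\item whenever a $(C,E)$-reduction $d$ applies a non-deterministic law $r$ that is not necessary, some $(C,E)$-reduction coincides with $d$ up to the application of $r$ and gives $r$ another outcome.
\end{itemize}
Their proof uses the first clause for a law that is only known to be applied in a reduction. The clause does have to be extended to such laws.

\begin{restatable}{theorem}{thmsimple}\label{th:simple}
If $b$ is simple and every law applied in a $(C,E)$-reduction has at most two outcomes, then $b$ is tight for $(C,E)$. Without the second hypothesis, a pair can pass the test in a simple story although $C$ is not a Hall cause of $E$.
\end{restatable}

\subsection{Arbitrary Stories}

We now come to the main result.

\begin{restatable}{theorem}{thmmain}\label{th:main}
From any theory $T$ one can construct in polynomial time a theory $T^*$, and a circuit for a map $\pi$ from the selections of $T^*$ onto those of $T$, such that the following hold.
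\begin{enumerate}
\item[(i)] The map $\pi$ carries $\mu^*$ to $\mu$. Every $I$ that is admissible for $T$ is admissible for $T^*$, and $M^*(\omega,I)\cap V=M(\pi\omega,I)$ for all $\omega$. In particular, $T^*$ is equivalent to $T$.
\item[(ii)] For every $\omega$ and every $S\subseteq M(\pi\omega)$,
\[
\pi(\Bx^*(\omega,S))=\pi(\Red^*(\omega,S))=\Red(\pi\omega,S).
\]
\end{enumerate}
Consequently, let $b^*$ be the story of any $\omega$, let $b$ be the story of $\pi\omega$, and let $C,E\in\Leaf_b$. Then the following are equivalent:
\begin{itemize}
\item $C$ is a Hall cause of $E$ in $(T,b)$;
\item $C$ is a Hall cause of $E$ in $(T^*,b^*)$;
\item $P_{(T^*)^{\Nec(b^*)}}(\lnot E\mid do(\lnot C))>0$.
\end{itemize}
\end{restatable}

Since (i) covers all admissible interventions and (ii) covers all sets $S$, the same conclusion follows for conjunctive causes and for omissions. The proof also exhibits a subset of the frozen laws, computable in polynomial time, that can serve as $\mathit{Int}$ in place of $\Nec(b^*)$. Thus on $T^*$ Hall's definition is an efficiently computable instantiation with no irrelevant laws.

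The idea is that $T^*$ draws a provisional selection of $T$, and then repeatedly gets a chance to replace it by one with a smaller leaf. Dropping an atom requires a permission that is specific to this atom. Wherever the actual run stopped, every further reduction remains available, while the permissions to drop $C$ or $E$ are frozen. The distribution of the provisional selection is chosen so as to cancel the drift towards smaller leaves exactly.

\subsection{Limits of the Rewriting}

One might hope to leave $T$ as it is and choose better parameters, or to use a stratified $T^*$, or to make all stories simple and invoke Theorem~\ref{th:simple}. The next theorem addresses these three options in turn. Note that Hall's verdict depends on a story only through its leaf.

\begin{restatable}{theorem}{thmlimits}\label{th:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, no instantiation with polynomial-time $\mathit{Int}$ and $\mathit{Irr}$ agrees with Hall's definition on all acyclic theories without negation.
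\item[(b)] Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm turns every theory $T$ without negation into an equivalent stratified theory $T^*$ such that, for all $\omega$ and all $C,E\in M^*(\omega)\cap V$, the test in $T^*$ returns Hall's verdict in $T$ for the leaf $M^*(\omega)\cap V$.
\item[(c)] Let $T$ be the theory of Example~\ref{ex:lawn}, and let $T^*$ and $\pi$ satisfy (i) and (ii). Then every story of $T^*$ whose leaf contains $V$ fails to be tight for one of $(C,A)$, $(C,B)$ and $(C,E)$.
\end{enumerate}
\end{restatable}

\subsection{Theories without Negation}

If we are willing to change the test instead, then theories without negation need no auxiliary atoms. Obtain $T{\downarrow}b$ from $T$ by deleting the laws not applied in $b$, removing all atoms outside $\Leaf_b$ from the remaining heads, and renormalizing over the outcomes that are left (including $0$ where it was an outcome).

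\begin{restatable}{theorem}{thmraise}\label{th:raise}
Let $T$ be free of negation, let $b$ be any story, and let $C,E\in\Leaf_b$. Then $C$ is a Hall cause of $E$ iff
$P_{T\downarrow b}(E)>P_{T\downarrow b}(E\mid do(\lnot C))$.
\end{restatable}

The proof adapts the observation of \citet{pearl} that, under monotonicity, a difference of two probabilities equals the probability of counterfactual dependence.

\section{Comparison}\label{sec:comp}

Table~\ref{tab} lists the three ways of eliminating the quantifier over reductions.

\begin{table}[ht]
\centering
\caption{Exact criteria for Hall's definition}\label{tab}
\begin{tabular}{l|lll}
\hline\hline
 & Theories & Stories & Criterion\\
\hline
Beckers and Vennekens & all & as in Theorem~\ref{th:simple} & test in $T$\\
Theorem~\ref{th:main} & all & all & test in $T^*$\\
Theorem~\ref{th:raise} & no negation & all & raising in $T{\downarrow}b$\\
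\hline
\end{tabular}
\end{table}

In Example~\ref{ex:lawn}, each sprinkler is a Hall cause of the wet lawn and the bell is not. Here $T{\downarrow}b=T$, and the criteria give the following values.
\begin{center}
\begin{tabular}{l|ccc}
\hline
 & Test in $T$ & Test in $T^*$ & Increase in $T{\downarrow}b$\\
\hline
Sprinkler $A$ & $1/2$ & positive & $1/4$\\
Bell $C$ & $1/4$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}

The first two columns concern equivalent theories, so the necessity test is sensitive to how the randomness of a domain is divided among laws. Theorem~\ref{th:main} says that there is always a division for which it is exact. We do not suggest that the auxiliary laws describe natural mechanisms, and we make no claim about interventions on auxiliary atoms. The theorem also concerns only whether the probability is positive. Its size depends on the encoding and should not be read as a degree of causation.

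\section{Conclusion}

Up to a polynomial-time rewriting that preserves all counterfactual probabilities over the original vocabulary, the necessity test of Beckers and Vennekens captures Hall's definition for every theory and every story. The rewriting uses recursion through negation, although all the well-founded models involved are two-valued. Unless $\mathrm{NP}=\mathrm{coNP}$, an efficient rewriting cannot do without this feature of CP-logic.

\section{Appendices}

We use the following facts from \citet{vrs}. The well-founded model is obtained by applying two inferences, in any order, until nothing changes. The head of a rule with a true body becomes true. All atoms of an \emph{unfounded} set become false, where a set is unfounded if each rule for one of its atoms has a false body literal or a positive body atom in the set. The model is computable in polynomial time. If it is two-valued, as it is for stratified programs, then it is the unique stable model.

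\begin{lemma}\label{lem:basic}
Let $I$ be admissible.
\begin{enumerate}
\item[(a)] If $\tau$ agrees with $\sigma$ on all laws whose bodies hold in $M(\sigma,I)$, then $M(\tau,I)=M(\sigma,I)$.
\item[(b)] If $I$ holds in $M(\sigma)$, then $M(\sigma,I)=M(\sigma)$.
\item[(c)] The equivalences \eqref{eq:hall} and \eqref{eq:test} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
A stable model $M$ remains stable if we add or delete rules whose bodies are false in $M$, or add rules whose heads are in $M$. This gives (a) and (b).

By (a), the selections that agree with a story $d$ on its applied laws all have leaf $\Leaf_d$. These are the selections of $T^d$, which gives \eqref{eq:hall}. A frozen non-deterministic law is applied in every reduction, since otherwise (a) would let us change its outcome within $\Red$. So a non-deterministic law is frozen iff it is necessary, which gives \eqref{eq:test}.
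\end{proof}

\thmsimple*

\begin{proof}
Let $\tau\in\Bx$, and choose a $(C,E)$-reduction $d$ whose initial segment of agreement with $\tau$ is as long as possible. Suppose $d$ first departs from $\tau$ at a law $r$. Then $r$ is non-deterministic and not necessary. Simplicity gives a reduction that follows $d$ up to $r$ and then takes another outcome. As $r$ has two outcomes, this outcome is $\tau(r)$, contradicting the choice of $d$. So $d$ follows $\tau$ throughout, and $\tau\in\Red$.

For the second claim, consider the theory
\begin{align*}
&(A:\tfrac12)\leftarrow. && B\leftarrow. && E\leftarrow C.\\
&(B:\tfrac13)\lor(X:\tfrac13)\leftarrow\lnot A. && C\leftarrow. && E\leftarrow\lnot X.
\end{align*}
and the story $b$ with leaf $\{A,B,C,E\}$. The law $r$ with three outcomes is not applied in $b$. Up to the order of laws, the $(C,E)$-reductions are $b$ and the two stories in which $A$ fails and $r$ has outcome $B$ or $0$. Hence $b$ is simple, and neither non-deterministic law is necessary. In each reduction $X$ stays false under $do(\lnot C)$, so $C$ is not a Hall cause of $E$. Yet the test gives $\frac12\cdot\frac13>0$.
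\end{proof}

The proof of Theorem~\ref{th:main} takes three steps. We describe a procedure that produces a selection of $T$, then give it the right distribution, and finally express it as a theory. Put $n=|V|\ge1$.

\subsection*{The descent}

Let $p_{r,o}$ be the probability of outcome $o$ of law $r$, let $p_r=\min_o p_{r,o}$, and let $p=\prod_r p_r$. Let $q$ be the least integer with $\varepsilon:=2^{-q}\le p/6$. Let $G=\mathbb F_2^k$, where $k$ is least with $2^{k-1}>n+1$. The \emph{colour} of $g\in G$ is its first coordinate. Fix a polynomial-time surjection from the bit strings of a suitable polynomial length onto the selections of $T$, and call these strings \emph{codes}.

A \emph{register} has one bit $z_g$ for each nonzero $g\in G$, and its value is $\sum_g z_g g$. Its value can be changed from $v$ to any $g\ne v$ by toggling the single bit $z_{v+g}$. This is the familiar syndrome encoding, used for instance for write-once memories \citep{rs}.

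There are $n$ \emph{levels}. Level $l$ consists of the following bits:
\begin{itemize}
\item a register called the \emph{selector}, with value $s_l$;
\item for each $A\in V$, a register called the \emph{pointer} of $A$, with value $a_{l,A}$;
\item for each $g\in G$, a \emph{lane}, which holds a code and a \emph{key} of $q$ bits.
\end{itemize}
An atom $A$ is \emph{released} at level $l$ if $a_{l,A}=s_l$.

A \emph{state} consists of a selection of $T$ and a \emph{password} of at most $q$ bits. The descent begins with a state $(\sigma_0,w_0)$. Suppose level $l$ receives $(\sigma_{l-1},w_{l-1})$, and let $\tau$ be the selection coded in lane $s_l$. The level \emph{moves} if
\begin{enumerate}
\item $w_{l-1}$ is a prefix of the key in lane $s_l$,
\item $M(\tau)\subsetneq M(\sigma_{l-1})$, and
\item every atom of $M(\sigma_{l-1})\setminus M(\tau)$ is released at level $l$.
\end{enumerate}
In that case it passes on $\sigma_l=\tau$, with the colour of $s_l$ as the one-bit password $w_l$. The move is \emph{exact} if the released atoms are precisely those of $M(\sigma_{l-1})\setminus M(\tau)$. The descent \emph{stops} at the first level $j$ that does not move, with $j=n+1$ if all levels move. Its \emph{result} is $\sigma_{j-1}$.

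For each level $l$, let $g_l$ be the lexicographically first element of $G$ such that
\begin{itemize}
\item $g_l\neq s_l$, and $g_l\neq a_{l,A}$ for all $A\in V$;
\item if $l<n$, the colour of $g_l$ differs from the first key bit in lane $s_{l+1}$ of level $l+1$.
\end{itemize}
Such an element exists because each colour has more than $n+1$ elements. The \emph{unlocked} bits of level $l$ are the selector bit $z_{s_l+g_l}$, the bit $z_{a_{l,A}+g_l}$ of each pointer, and all bits of lane $g_l$. Which bits are unlocked depends only on the bits of levels $l$ and $l+1$.

Fix an initial state and an assignment $x$ to all bits, and suppose the descent stops at $j$. A \emph{variant} of $x$ is an assignment that differs from $x$ only in unlocked bits of levels $l\ge j$. In the next lemma, $s_l$, $g_l$ and the unlocked bits are those of $x$.

\begin{lemma}\label{lem:descent}
\leavevmode
\begin{enumerate}
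\item[(a)] In the descent of a variant, the levels before $j$ move as they do for $x$. If a level $l\ge j$ moves, then its selector has value $g_l$, and an atom is released there iff the unlocked bit of its pointer has been toggled.
\item[(b)] For every $\tau$ with $M(\tau)\subsetneq M(\sigma_{j-1})$ there is a variant, differing from $x$ only at level $j$, in which level $j$ makes an exact move to $\tau$ and the descent stops at $j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The levels before $j$ are unchanged. At a level $l\ge j$, each register has either its old value or the value $g_l$. We use induction on $l$. Suppose the descent reaches level $l$ and its selector still has value $s_l$. Lane $s_l$ is unchanged, and no new atom is released, because $g_l\ne s_l$. If $l=j$, the level receives the same state as for $x$, so it again fails to move. If $l>j$, the previous level moved with selector $g_{l-1}$, whose colour differs from the first key bit in lane $s_l$. Again the level does not move. So a level that moves has selector $g_l$, and the pointers with this value are exactly the toggled ones.

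(b) Each move loses an atom, so $1\le|M(\sigma_{j-1})|\le n-j+1$, and hence $j\le n$. At level $j$, toggle the unlocked bits of the selector and of the pointers of the atoms in $M(\sigma_{j-1})\setminus M(\tau)$. Put in lane $g_j$ a code of $\tau$ and a key extending $w_{j-1}$. Then level $j$ makes an exact move to $\tau$. If there is a next level, it rejects the password by the choice of $g_j$.
\end{proof}

\subsection*{The distribution}

From now on the bits are independent and uniform. Let $K(\sigma,\tau)$ be the probability that the descent from $\sigma$ with the empty password has result $\tau$, and put $D=K-\Id$. The keys of level~1 affect the descent only through the first password check. Hence an initial password of length $m$ yields the transition matrix $\Id+2^{-m}D$.

We choose the initial state independently of the bits, as follows. Draw independent selections $\alpha,\gamma\sim\mu$ and $\beta\sim\mu K$, the last by running a separate copy of the descent. Then toss a fair coin.
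\begin{itemize}
\item On heads, $w_0$ consists of $q-1$ zeros. We take $\sigma_0=\beta$ with probability $3\varepsilon$, and $\sigma_0=\alpha$ otherwise.
\item On tails, $w_0$ consists of $q$ zeros. If $\alpha=\beta$, we take $\sigma_0=\gamma$ with probability $6\varepsilon/\mu(\alpha)$. In all other cases $\sigma_0=\alpha$.
\end{itemize}
To realize the probability $6\varepsilon/\mu(\alpha)$, use one trial with success probability $6\varepsilon/p$, and for each $(r,o)$ one with success probability $p_r/p_{r,o}$. Require success in the first trial and in the trials $(r,\alpha(r))$ for all $r$. The initial state is thus a polynomial-time function of polynomially many independent choices, with rational probabilities of polynomial length. We call these the \emph{initial choices}.

Finally, draw another independent selection $\rho\sim\mu$. The \emph{output} of the procedure is $\rho$ if $M(\rho)=M(\sigma_{j-1})$, and $\sigma_{j-1}$ otherwise.

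\begin{lemma}\label{lem:dist}
The output has distribution $\mu$.
\end{lemma}

\begin{proof}
On heads, $\sigma_0$ has distribution $\mu(\Id+3\varepsilon D)$. On tails, the probability that $\sigma_0=\tau$ is
\[
\mu(\tau)-\mu(\tau)\,(\mu K)(\tau)\,\frac{6\varepsilon}{\mu(\tau)}+6\varepsilon\mu(\tau),
\]
so $\sigma_0$ has distribution $\mu(\Id-6\varepsilon D)$. The result of the descent therefore has distribution
\[
\tfrac12\,\mu(\Id+3\varepsilon D)(\Id+2\varepsilon D)+\tfrac12\,\mu(\Id-6\varepsilon D)(\Id+\varepsilon D)=\mu ,
\]
as the terms in $D$ and in $D^2$ cancel. The last step is a symmetric exchange in the manner of \citet{metropolis}. Swapping two selections whenever they have the same leaf preserves $\mu\times\mu$, so the output has distribution $\mu$ too.
\end{proof}

\subsection*{The theory $T^*$}

A \emph{coin} is a law with an empty body and no empty outcome, whose outcomes are new atoms. All non-deterministic laws of $T^*$ will be coins.

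We write Boolean circuits as laws by the standard dual-rail method \citep{gold}. Each wire $w$ has two new atoms $w^0$ and $w^1$, and a gate $w=f(u,v)$ has the four laws $w^{f(a,c)}\leftarrow u^a\land v^c$. Given the intended inputs, $w^a$ is \emph{right} if $w$ has value $a$, and \emph{wrong} otherwise. A circuit is \emph{clean} if its right atoms are true and its wrong atoms are false. It is \emph{full} if all its atoms are true, and \emph{blank} if all are false.

A circuit reads a coin through laws $w^a\leftarrow O$ that put a binary name of the outcome $O$ on its input wires. It reads a wire $u$ of another circuit through the laws $w^a\leftarrow u^a$. To read \emph{under a guard} is to add the guard to the bodies of the reading laws.

\paragraph{Bits.} Each bit of each level is stored in four atoms $Q_i$ of its own, indexed modulo $4$, with the laws
\[
(Q_0:\tfrac12)\lor(Q_2:\tfrac12)\leftarrow.\qquad
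(Q_1:\tfrac12)\lor(Q_3:\tfrac12)\leftarrow.\qquad
Q_{i+2}\leftarrow\delta_i\land U.\quad(0\le i\le3)
\]
Here $\delta_i$ abbreviates $\lnot Q_{i-1}\land Q_i\land Q_{i+1}$, and the atom $U$ is specified below. The two coins choose $\{Q_i,Q_{i+1}\}$ for a unique \emph{position} $i$, and the value of the bit is $i\bmod 2$. The coin that chose $Q_i$ is the \emph{advancing} coin. Changing its outcome leads to position $i+1$ and toggles the bit. A circuit reads the bit through the four laws $w^{i\bmod2}\leftarrow\delta_i$.

\paragraph{Levels.} There is an \emph{initial coin} for each initial choice. A circuit $\Gamma_0$ reads these coins and computes $(\sigma_0,w_0)$ and $M(\sigma_0)$. For $1\le l\le n$, a circuit $\Gamma_l$ reads the outputs of $\Gamma_{l-1}$ and the bits of level $l$. It computes the state that a move would pass on and its leaf. It also computes wires $m_l$ and $e_l$, which say whether the level moves and whether the move is exact. The atom $\Stop_0$ has no laws, $\Stop_{n+1}$ is a fact, and for $1\le l\le n$ we add
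\begin{align*}
\Stop_l&\leftarrow m_l^0. & \Alarm_l&\leftarrow\lnot\Stop_l\land e_l^0.\\
\Stop_l&\leftarrow\Stop_{l-1}. & X&\leftarrow\Stop_l.\quad\text{(for each atom $X$ of $\Gamma_l$)}
\end{align*}
A circuit $\Delta_l$ reads the bits of level $l$, and of level $l+1$ if $l<n$, under the guard $\Stop_l$. For each bit of level $l$ it has an output wire $u$ that says whether this bit is unlocked. The atom $U$ of the bit is $u^1$.

\paragraph{Output.} For $0\le l\le n$, let $\Last_l$ abbreviate $\lnot\Stop_l\land\Stop_{l+1}$. For each $A\in V$ we add $\Cur_A\leftarrow\Last_l\land v^1$, where $v$ is the output wire of $\Gamma_l$ that says whether $A$ is in the leaf.

For each law of $T$ there is a \emph{final coin} with the same probabilities, and together these coins choose $\rho$. A circuit $\Lambda$ reads them. On one further set of input wires it reads the selection output by each $\Gamma_l$, under the guard $\Last_l$. For each law $r$ of $T$ and each atom $A$ in its head, $\Lambda$ has a wire $y_{r,A}$ that says whether the output of the procedure assigns $A$ to $r$. The remaining laws are
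\begin{align}
A&\leftarrow\Body(r)\land\lnot y_{r,A}^0.\label{eq:first}\\
A&\leftarrow\Body(r)\land y_{r,A}^1\land\Cur_A.\label{eq:second}
\end{align}
for all such $r$ and $A$, together with
\begin{align*}
\Ok_A&\leftarrow A\land\Cur_A. & \Done&\leftarrow\textstyle\bigwedge_{A\in V}\Ok_A.\\
\Ok_A&\leftarrow\lnot A\land\lnot\Cur_A. & X&\leftarrow\Done.
\end{align*}
where $A$ ranges over $V$, and $X$ over the atoms of $\Lambda$ and the outcomes of the final coins.

This completes $T^*$. All the circuits compute polynomial-time functions of polynomially many bits, so the construction takes polynomial time. A selection $\omega$ of $T^*$ determines the initial choices, the bits and $\rho$. We let $\pi\omega$ be the corresponding output of the procedure.

\begin{lemma}\label{lem:eval}
Let $I$ be admissible for $T$, and suppose the descent of $\omega$ stops at $j$. Then the well-founded model of $T^*[\omega,I]$ is two-valued, and has the following form.
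\begin{enumerate}
\item[(a)] $\Stop_l$ is true iff $l\ge j$. For $l<j$, $\Gamma_l$ is clean and $\Delta_l$ is blank. For $l\ge j$, $\Gamma_l$ is full and $\Delta_l$ is clean. $\Alarm_l$ is true iff $l<j$ and the move of level $l$ is not exact. $\Cur_A$ is true iff $A\in M(\pi\omega)$.
\item[(b)] For a bit in position $i$, the atoms $Q_i$ and $Q_{i+1}$ are true and $Q_{i-1}$ is false. The atom $Q_{i+2}$ is true iff the bit is an unlocked bit of a level $l\ge j$.
\item[(c)] The true atoms of $V$ are those of $M(\pi\omega,I)$.
\item[(d)] If $I=\emptyset$, then $\Done$, all $\Ok_A$, all atoms of $\Lambda$ and all outcomes of the final coins are true.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a bit in position $i$. Then $Q_i$ and $Q_{i+1}$ are facts, so $\delta_{i+1}$ and $\delta_{i+2}$ are false. The only rule for $Q_{i-1}$ contains $\delta_{i+1}$, so $Q_{i-1}$ is false. Hence $\delta_{i-1}$ is false and $\delta_i$ is true. None of this depends on $U$, so all bits are read correctly.

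The circuit $\Gamma_0$ is clean and $\Stop_0$ is false. Let $1\le l\le\min(j,n)$, and assume that $\Gamma_{l-1}$ is clean and $\Stop_{l-1}$ is false. Then all right atoms of $\Gamma_l$ are derived. If $l<j$, the atom $m_l^0$ is wrong, so the wrong atoms of $\Gamma_l$ together with $\Stop_l$ form an unfounded set. If $l=j$, the atom $m_l^0$ is right. Then $\Stop_j$ and all later $\Stop$ atoms are true, and the corresponding circuits are full.

The statements about $\Delta_l$ and $\Alarm_l$ follow from their guards, and those about $\Delta_l$ give (b). Moreover, $\Last_l$ is true for $l=j-1$ and false otherwise. Write $\sigma=\pi\omega$ and $L=M(\sigma)=M(\sigma_{j-1})$. Then $\Cur_A$ is true for $A\in L$ and false otherwise, which completes (a). Also, all right atoms of $\Lambda$ are derived. We now distinguish two cases.

Suppose some literal of $I$, with atom $A$, fails in $L$. The intervention settles the value of $A$, and both rules for $\Ok_A$ have false bodies. So $\Done$ is false, the unchosen outcomes of the final coins are false, and $\Lambda$ is clean. After evaluating the auxiliary literals in \eqref{eq:first} and \eqref{eq:second}, we are left with the rules of $T[\sigma,I]$, some of them twice. This gives (c), and it then settles the remaining $\Ok$ atoms.

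Suppose instead that $I$ holds in $L$, so that $M(\sigma,I)=L$ by Lemma~\ref{lem:basic}(b). We show by induction that each inference in the construction of the well-founded model of $T[\sigma,I]$ can be made in $T^*[\omega,I]$. The facts from $I$ are common to both programs.
\begin{itemize}
\item Suppose $A$ is inferred from the rule of a law $r$. Then $\sigma(r)=A$ and $A\in L$. So $y^1_{r,A}$ and $\Cur_A$ are true, and \eqref{eq:second} yields $A$.
\item Suppose a set $W\subseteq V$ is found to be unfounded. Then $W\cap L=\emptyset$, so each rule \eqref{eq:second} for an atom $A\in W$ contains the false atom $\Cur_A$. A rule \eqref{eq:first} with $\sigma(r)\ne A$ contains the false literal $\lnot y^0_{r,A}$. Every other rule for $A$ extends the body of a rule for $A$ in $T[\sigma,I]$. So $W$ is unfounded in $T^*[\omega,I]$ as well.
\end{itemize}
Thus the atoms of $V$ receive their values in $L$. All $\Ok_A$ follow, and then $\Done$ and its consequences. This proves (c) and (d). In both cases every atom has received a value.
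\end{proof}

In particular $T^*$ has a probability tree under each of these interventions: apply the coins first, and then follow the construction of the well-founded model.

\thmmain*

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:dist} and~\ref{lem:eval}(c). The map $\pi$ is onto because every selection of $T$ has positive probability. For (ii), fix $\omega$ and $S$, and suppose the descent of $\omega$ stops at $j$. Since $\Red^*\subseteq\Bx^*$, two inclusions remain to be shown.

\emph{First inclusion: $\Red(\pi\omega,S)\subseteq\pi(\Red^*(\omega,S))$.}
Let $\tau\in\Red(\pi\omega,S)$. It suffices to find $\omega'$ with $\pi\omega'=\tau$ and $M^*(\omega')\subseteq M^*(\omega)$. If $M(\tau)=M(\pi\omega)$, change only the final coins, so that $\rho=\tau$. The output becomes $\tau$, and by Lemma~\ref{lem:eval} the leaf is unchanged.

Otherwise, set $\rho=\tau$ and also realize the variant of Lemma~\ref{lem:descent}(b), by changing the advancing coin of each bit to be toggled. Again the output is $\tau$. We compare the two leaves using Lemma~\ref{lem:eval}.
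\begin{itemize}
\item The initial coins, $\Gamma_0$, and all atoms belonging to levels other than $j$ have the same values in both. For $\Delta_l$ this holds because it is blank if $l<j$, and reads no bit of level $j$ if $l>j$.
\item In $\omega$, the circuit $\Gamma_j$ is full. In $\omega'$, the circuit $\Delta_j$ is blank, and $\Stop_j$ and $\Alarm_j$ are false.
\item In $\omega'$, a bit of level $j$ has only its two chosen atoms true. If its position in $\omega$ is $i$, these are $Q_i,Q_{i+1}$, or else $Q_{i+1},Q_{i+2}$ and the bit is unlocked in $\omega$. Either way they are true in $\omega$.
\item The true atoms $A\in V$ and $\Cur_A$ shrink along with the leaf of the output. The atoms of Lemma~\ref{lem:eval}(d) are true in both.
\end{itemize}
Hence $M^*(\omega')\subseteq M^*(\omega)$.

\emph{Second inclusion: $\pi(\Bx^*(\omega,S))\subseteq\Red(\pi\omega,S)$.}
Call a coin \emph{free} if it is a final coin, or if in $\omega$ it is the advancing coin of an unlocked bit of a level $l\ge j$, other than a pointer bit of an atom in $S$. Let $F$ be the set of selections that differ from $\omega$ only in free coins.

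We claim that $\Red^*(\omega,S)\subseteq F$. Let $\omega'\in\Red^*(\omega,S)$. Every atom chosen by a coin in $\omega'$ is true in $M^*(\omega)$. The outcomes of the initial coins occur in no other heads, so $\omega'$ and $\omega$ agree on these coins. By Lemma~\ref{lem:eval}(b), each bit keeps its position, except that unlocked bits of levels $l\ge j$ may advance by one. So the bits of $\omega'$ form a variant of those of $\omega$.

Suppose that at some level $l\ge j$ the pointer bit of an atom $A\in S$ has been toggled. If $\Stop_l$ were true in $\omega'$, then $\Delta_l$ would make the input atom for the new value of this bit true. That atom is false in $\omega$, where $\Delta_l$ is clean. So $\Stop_l$ is false in $\omega'$, which means that level $l$ moves. By Lemma~\ref{lem:descent}(a), $A$ is released there. As $\Alarm_l$ is false in $\omega$, it is false in $\omega'$, and so the move is exact and drops $A$. Leaves only shrink afterwards. Thus $A\notin M^*(\omega')$, contradicting $A\in S$. This proves the claim.

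It follows that all coins that are not free are frozen, so $\Bx^*(\omega,S)\subseteq F$. Now let $\omega'\in F$. It has the same initial state as $\omega$, and its bits form a variant. By Lemma~\ref{lem:descent}(a), its descent passes through $\sigma_{j-1}$, and no later move releases an atom of $S$. Therefore
\[
S\subseteq M(\pi\omega')\subseteq M(\sigma_{j-1})=M(\pi\omega),
\]
which proves the second inclusion.

The final statement follows from (i) and (ii) with $S=\{C,E\}$, by \eqref{eq:hall} and \eqref{eq:test}. The argument also shows that $\pi(F)=\Red(\pi\omega,S)$. So we obtain the same verdict by fixing just the coins that are not free, and these can be found in polynomial time.
\end{proof}

\thmlimits*

\begin{proof}
Let $\varphi$ be a formula in conjunctive normal form with variables $x_1,\dots,x_m$. We represent the literals $x_i$ and $\lnot x_i$ by atoms $X_i$ and $\bar X_i$. For a clause $c$, let $N_c$ be the conjunction of the atoms that represent the complements of its literals.

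(a) Consider the theory with the following laws, for all $i$ and $c$:
\begin{align*}
&(X_i:\tfrac12)\leftarrow. && Y_i\leftarrow X_i. && E\leftarrow C\land Y_1\land\dots\land Y_m. && C\leftarrow.\\
&(\bar X_i:\tfrac12)\leftarrow. && Y_i\leftarrow\bar X_i. && E\leftarrow N_c.
\end{align*}
Let $b$ be the story in which all atoms become true. By \eqref{eq:hall}, $C$ is a Hall cause of $E$ iff we can make at least one of $X_i,\bar X_i$ true for each $i$ without satisfying any $N_c$. This is the case iff $\varphi$ is satisfiable.

Any theory $T'$ obtained by fixing and deleting laws is free of negation. So $P_{T'}(\lnot E\mid do(\lnot C))>0$ iff $E$ is false under $do(\lnot C)$ when all remaining non-deterministic laws take outcome $0$. This can be checked in polynomial time. An instantiation as in (a) would therefore decide satisfiability in polynomial time.

(b) We use a local optimum as a certificate, an idea due to \citet{jpy}. Let $T$ have the laws
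\begin{align*}
&(X_i:\tfrac12)\lor(\bar X_i:\tfrac12)\leftarrow. && X_i\leftarrow B. && E\leftarrow B. && C\leftarrow.\\
&B\leftarrow N_c. && \bar X_i\leftarrow B. && E\leftarrow C.
\end{align*}
A selection is an assignment to the variables, and its leaf is all of $V$ iff it falsifies $\varphi$. For every selection $\sigma$ we have $C,E\in M(\sigma)$, and
\begin{equation}\label{eq:B}
B\in M(\sigma)\iff B\in M(\sigma,\lnot C)\iff E\in M(\sigma,\lnot C).
\end{equation}
Hence $C$ is never a Hall cause of $B$. For the leaf $V$, it is a Hall cause of $E$ iff $\varphi$ is satisfiable.

Suppose an algorithm as in (b) produces $T^*$. By equivalence, every selection of $T^*$ also makes $C$ and $E$ true and satisfies \eqref{eq:B}. Call $\omega$ \emph{stuck} if changing the outcome of any one law to an outcome in $M^*(\omega)\cup\{0\}$ leaves $M^*(\omega)$ unchanged. This can be checked in polynomial time. We show that $\varphi$ is unsatisfiable iff there is a stuck $\omega$ with $V\subseteq M^*(\omega)$, which implies $\mathrm{NP}=\mathrm{coNP}$.

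Suppose $\varphi$ is unsatisfiable, so that $V\subseteq M^*(\omega)$ for all $\omega$. List the numbers of true atoms of each rank, lowest rank first, and choose $\omega$ so that this list is lexicographically least. Consider a change of the permitted kind. We first add the new rule, if any. Its head is in $M^*(\omega)$, so the model remains stable, and since the program is still stratified the model is unchanged. We then delete the old rule. Suppose this changes the model, and consider the lowest rank at which it does. At this rank the two models are the least models of two programs without negation, the new one contained in the old one. So the number of true atoms of this rank decreases, contradicting the choice of $\omega$. Thus $\omega$ is stuck.

Conversely, let $\omega$ be stuck with $V\subseteq M^*(\omega)$. The pair $(C,B)$ does not pass the test, so by \eqref{eq:B} every member of $\Bx^*(\omega,\{C,B\})$ makes $B$ true. Take any $\omega'$ with $M^*(\omega')\subseteq M^*(\omega)$. By Lemma~\ref{lem:basic}(a) we can reset its unapplied laws to their outcomes in $\omega$ without changing its leaf. Each law $r$ on which it still differs from $\omega$ then has $\omega'(r)\in M^*(\omega)\cup\{0\}$. Since $\omega$ is stuck, no such $r$ is frozen. So the reset selection lies in $\Bx^*(\omega,\{C,B\})$, and $B\in M^*(\omega')$.

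It follows that $\Red^*(\omega,\{C,E\})=\Red^*(\omega,\{C,B\})$, so the two boxes coincide too. By \eqref{eq:B}, the pair $(C,E)$ does not pass the test. Hence $C$ is not a Hall cause of $E$ for the leaf $V$, and $\varphi$ is unsatisfiable.

(c) Let $V\subseteq M^*(\omega)$. For $X\in\{A,B,E\}$, put $R_X=\Red^*(\omega,\{C,X\})$ and let $Z_X$ be its set of frozen laws. By (i) we have $R_E=R_A\cup R_B$, and by (ii) neither of $R_A$ and $R_B$ contains the other. Suppose all three pairs are tight. Then each $R_X$ consists of the selections that agree with $\omega$ on $Z_X$. So there are laws $r\in Z_A\setminus Z_B$ and $r'\in Z_B\setminus Z_A$, and neither lies in $Z_E$. Changing the outcomes of both in $\omega$ gives a member of $R_E$ that is in neither $R_A$ nor $R_B$, a contradiction.
\end{proof}

\thmraise*

\begin{proof}
Extend a selection of $T{\downarrow}b$ arbitrarily to a selection $\tau$ of $T$. Every law whose body holds in $\Leaf_b$ was applied in $b$, and so has $\tau(r)\in\Leaf_b\cup\{0\}$. Since there is no negation, it follows that $M(\tau,\lnot C)\subseteq M(\tau)\subseteq\Leaf_b$, and that the deleted laws are applied in neither model. The difference of the two probabilities is therefore the probability in $T{\downarrow}b$ that $E\in M(\tau)\setminus M(\tau,\lnot C)$.

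If this event occurs for some $\tau$, then $C\in M(\tau)$ by Lemma~\ref{lem:basic}(b). So $\tau$ is a witness for \eqref{eq:hall}.

Conversely, let $\tau$ be a witness for \eqref{eq:hall}. The laws applied in its story are applied in $b$, and $\tau$ gives them outcomes in $\Leaf_b\cup\{0\}$. Give every other law applied in $b$ its outcome in $b$. By Lemma~\ref{lem:basic}(a) and the inclusion $M(\tau,\lnot C)\subseteq M(\tau)$, this changes neither model. We obtain an extension of a selection of $T{\downarrow}b$ for which the event occurs, so the difference is positive.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aleksandrowicz et~al.(2014)]{achi}
G.~Aleksandrowicz, H.~Chockler, J.~Y. Halpern and A.~Ivrii. 2014. The computational complexity of structure-based causality. In \emph{Proc.\ AAAI}, 974--980.

\bibitem[Beckers and Vennekens(2014)]{bv14}
S.~Beckers and J.~Vennekens. 2014. Towards a general framework for actual causation using CP-logic. arXiv:1410.7063.

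\bibitem[Beckers and Vennekens(2015)]{bv15}
S.~Beckers and J.~Vennekens. 2015. Combining probabilistic, causal, and normative reasoning in CP-logic. arXiv:1503.01051.

\bibitem[Beckers and Vennekens(2016)]{bv16}
S.~Beckers and J.~Vennekens. 2016. A general framework for defining and extending actual causation using CP-logic. \emph{International Journal of Approximate Reasoning} 77.

\bibitem[Caltais et~al.(2026)]{caltais}
G.~Caltais, M.~Lopuha\"a-Zwakenberg and M.~Stoelinga. 2026. Actual causality in fault trees. arXiv:2607.01840.

\bibitem[Eiter and Lukasiewicz(2002)]{el}
T.~Eiter and T.~Lukasiewicz. 2002. Complexity results for structure-based causality. \emph{Artificial Intelligence} 142.

\bibitem[Goldschlager(1977)]{gold}
L.~M. Goldschlager. 1977. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News} 9(2).

\bibitem[Hall(2007)]{hall}
N.~Hall. 2007. Structural equations and causation. \emph{Philosophical Studies} 132.

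\bibitem[Halpern(2016)]{halpern}
J.~Y. Halpern. 2016. Appropriate causal models and the stability of causation. \emph{Review of Symbolic Logic} 9. arXiv:1412.3518.

\bibitem[Johnson et~al.(1988)]{jpy}
D.~S. Johnson, C.~H. Papadimitriou and M.~Yannakakis. 1988. How easy is local search? \emph{Journal of Computer and System Sciences} 37.

\bibitem[Kiesel et~al.(2023)]{kiesel}
R.~Kiesel, K.~R\"uckschlo\ss{} and F.~Weitk\"amper. 2023. ``What if?'' in probabilistic logic programming. arXiv:2305.15318.

\bibitem[Lewis(1973)]{lewis}
D.~Lewis. 1973. Causation. \emph{Journal of Philosophy} 70.

\bibitem[Metropolis et~al.(1953)]{metropolis}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller and E.~Teller. 1953. Equation of state calculations by fast computing machines. \emph{Journal of Chemical Physics} 21.

\bibitem[Pearl(1999)]{pearl}
J.~Pearl. 1999. Probabilities of causation: three counterfactual interpretations and their identification. \emph{Synthese} 121.

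\bibitem[Rivest and Shamir(1982)]{rs}
R.~L. Rivest and A.~Shamir. 1982. How to reuse a ``write-once'' memory. \emph{Information and Control} 55.

\bibitem[Van Gelder et~al.(1991)]{vrs}
A.~Van Gelder, K.~A. Ross and J.~S. Schlipf. 1991. The well-founded semantics for general logic programs. \emph{Journal of the ACM} 38.

\bibitem[Vennekens et~al.(2009)]{vdb}
J.~Vennekens, M.~Denecker and M.~Bruynooghe. 2009. CP-logic: a language of causal probabilistic events and its relation to logic programming. \emph{Theory and Practice of Logic Programming} 9.

\end{thebibliography}

\end{document}
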